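# The Marčenko–Pastur problem for non-Hermitian Gaussian Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting eigenvalue distribution of $F=ZBZ^*/N$, where $Z$ is a dense Gaussian matrix and $B$ is a bounded, possibly non-normal matrix whose mixed moments converge. We assume that the limit of $B$ is not a multiple of a Hermitian operator. The logarithmic potential is then given by a min–max formula in three real variables. It follows that the law has a density, apart from an explicit atom at the origin. We compute this density, and we obtain its support as the image of an explicit set under an explicit homeomorphism of the plane. As an application we solve the undiluted Gaussian cross-correlation ensemble $(XY^\top+\omega YX^\top)/2N$. For independent series and $0<|\omega|<1$, the support of the density changes from one disc to two as the aspect ratio grows, and it passes through an annulus exactly when $|\omega|<2-\sqrt3$.

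## 1. Introduction

For Hermitian $B$, Marčenko and Pastur [1] found an equation for the limiting spectrum of $ZBZ^*/N$. Later work turned this equation into a complete description. Away from the origin the law has a density, which is analytic where it is positive, and its support can be read off from one explicit function [2]. In the covariance case, no eigenvalues stay outside the support, and each cluster of sample eigenvalues corresponds to a cluster of population eigenvalues [3]. These facts are what make the law useful for testing correlations.

Cross-correlations between two time series lead outside this setting. Bouchaud and Potters [4] solved the symmetrized problem, and Pérez Castillo [5] studied its diluted version. Guzmán-González and Pérez Castillo [6] then introduced the family $XY^\top+\omega YX^\top$, computed its density numerically from cavity equations, and raised the question of how that density reflects the correlations in the data. Without dilution, their matrix is $ZBZ^\top$ with a non-normal $B$. Lagged covariance matrices and sample cross-covariance matrices reduce to the same form.

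Much less is known for such $B$. Quaternionic self-consistent equations and equations for the spectral boundary were derived by physics methods in [7, 8]; see also [9–11]. Explicit laws have been proved in special cases, notably $\omega=0$ [12] and lagged white noise [13]. For general polynomial models there is an algorithm for the regularized density [14], and there are convergence theorems [15, 16], the latter with worked examples. The regularized equations do not by themselves show that a density exists, since non-Hermitian spectra can concentrate on curves.

In this work we give the non-Hermitian counterpart of the description above, for Gaussian $Z$ and every bounded $B$ satisfying the hypotheses of Section 2. To our knowledge the min–max formula, the absolute continuity and the parametrization of the law are new in this generality, as is the solution of the undiluted ensemble of [6]. We do not treat finite connectivity.

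Our approach rests on one observation: when the modulus of the quaternionic Green function is held fixed, the free energy is strongly concave in the remaining variable. The parametrization by a homeomorphism follows Biane [17] and the work of Zhong and of Belinschi, Yin and Zhong on additive elliptic deformations [18]. Our edge statement parallels [19]. To pass to finite matrices we use a small group of columns to lift the small singular values, in the spirit of [20], together with Bunch–Parlett pivoting [21].

## 2. Model definitions

Let $Z$ be an $N\times n$ random matrix with $n/N\to\gamma\in(0,\infty)$. Let $B=B_N$ be a deterministic $n\times n$ matrix, and set
$$F=\frac1N ZBZ^*. \tag{1}$$
We make three assumptions.

- **(H1)** The entries of $Z$ are independent standard Gaussians. Either $Z$ and $B$ are both real, or $Z$ is complex and $B$ is arbitrary.
- **(H2)** $\sup_N\|B_N\|<\infty$, and $N^{-1}\operatorname{Tr}P(B_N,B_N^*)\to\varphi(P(b,b^*))$ for every noncommutative polynomial $P$. Here $b$ belongs to a von Neumann algebra with a faithful normal trace $\varphi$, and $\varphi(1)=\gamma$.
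- **(H3)** $\Delta:=\varphi(b^*b)-|\varphi(b^2)|>0$.

Every bounded sequence satisfies (H2) along a subsequence. By Cauchy–Schwarz, (H3) says that $b$ and $b^*$ are linearly independent. It excludes only multiples of Hermitian operators, which belong to the classical theory.

We write $|a|^2=a^*a$ and $\|a\|_2^2=\varphi(a^*a)$. The *rank* $r$ of $b$ is the trace of the support projection of $b^*b$.

Three examples are of particular interest.

**Asymmetric cross-correlations.** Let $X,Y$ be $N\times T$ with $N/T\to q$. Let the pairs $(x_{it},y_{it})$ be independent centred real Gaussian vectors with unit variances and correlation $c$. The ensemble of [6] at connectivity $d=N$ is
$$F=\frac1{2N}\left(XY^\top+\omega YX^\top\right). \tag{2}$$
It has the form (1) with $B=I_T\otimes b$, $\varphi=q^{-1}\operatorname{Tr}$ and
$$b=\frac12\begin{pmatrix}1&c\\c&1\end{pmatrix}^{1/2}\begin{pmatrix}0&1\\ \omega&0\end{pmatrix}\begin{pmatrix}1&c\\c&1\end{pmatrix}^{1/2}.$$
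Here $4q\Delta=\min\{(1-c^2)(1-\omega)^2,\ (1+c^2)(1+\omega)^2\}$, so (H3) holds for $|c|,|\omega|<1$.

**General population covariance.** Suppose the $T$ columns of $\binom XY$ are independent centred Gaussian vectors with covariance $\Sigma$. The nonzero eigenvalues of $XY^\top/T$ are those of (1) with $N=T$ and $B=\Sigma^{1/2}\left(\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right)\Sigma^{1/2}$. The nonzero eigenvalues of $B$ are those of the population cross-covariance $\Sigma_{xy}$.

**Time lags.** For $N$ independent Gaussian series with temporal covariance $\Sigma$, the lagged covariance matrix corresponds to $B=\Sigma^{1/2}S\Sigma^{1/2}$, with $S$ a shift.

## 3. Derivation of the spectral density

We assume (H1)–(H3) throughout this section. Full proofs are in the appendices.

**Theorem 1.** *The empirical eigenvalue distribution of $F$ converges weakly in probability to the probability measure $\mu$ determined by*
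$$\int\log|z-z'|^2\,d\mu(z')=\inf_{t>0}\ \sup_{|g|^2<t}\Big\{2\operatorname{Re}(zg)+\varphi\log\big(1-gb-\bar gb^*+t\,b^*b\big)-\log t-2\Big\}. \tag{3}$$
*This measure has the form $\mu=(1-r)_+\,\delta_0+\rho(z)\,d^2z$, with*
$$\rho(z)\le\frac1{\pi\Delta}\left(1+\frac{(1+\sqrt\gamma)\|b\|}{|z|}\right)^4. \tag{4}$$
*If $r>1$, then $\rho$ is bounded on the whole plane.*

The bound (4) can be read off from (3). The expression in braces is strongly concave in $g$ because $\Delta>0$. Its supremum therefore has second derivatives in $z$ that are bounded above, and taking an infimum preserves this property.

To compute $\rho$, define for $\lambda\in\mathbb C$ and $w>0$
$$R=\big(|\lambda-b|^2+w^2\big)^{-1},\qquad f(\lambda,w)=\varphi(bRb^*),\qquad f(\lambda)=\lim_{w\downarrow0}f(\lambda,w).$$
The function $f(\lambda,\cdot)$ decreases strictly to zero, and $f(0)=r$. Consider the open set
$$\Omega=\{\lambda:f(\lambda)>1\}.$$
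For $\lambda\in\Omega$, let $w(\lambda)$ be the solution of $f(\lambda,w)=1$. For other $\lambda$, put $w(\lambda)=0$. With $w=w(\lambda)$ and $t=(|\lambda|^2+w^2)^{-1}$, define
$$\zeta(\lambda)=\begin{cases}\varphi(bR)/t,&\lambda\in\Omega,\\[2pt] \lambda+\lambda\,\varphi\big(b(\lambda-b)^{-1}\big),&\lambda\notin\Omega.\end{cases} \tag{5}$$
In the second line $\zeta(0)=0$. For $\lambda\ne0$, the operator $b(\lambda-b)^{-1}$ in that line is square integrable (Appendix S1).

**Theorem 2.**

*(a) The map $\zeta$ is a homeomorphism of $\mathbb C$, and it is a real-analytic diffeomorphism on $\Omega$. At $z=\zeta(\lambda)\ne0$,*
$$g(z):=\int\frac{d\mu(z')}{z-z'}=\frac{\bar\lambda}{|\lambda|^2+w(\lambda)^2}. \tag{6}$$

*(b) The density vanishes almost everywhere outside $\zeta(\Omega)$. On $\zeta(\Omega)$ it is strictly positive and real-analytic, and*
$$\rho(\zeta(\lambda))=\frac1\pi\,(\Gamma^{-1})_{11},\qquad \Gamma_{jk}=\varphi(x_j^*Rx_kR)-\delta_{j3}\delta_{k3}, \tag{7}$$
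*where $(x_1,x_2,x_3)=(b/t,\ b^*/t,\ b^*b)$. In particular, $\operatorname{supp}\rho=\zeta(\overline\Omega)$.*

*(c) Let $\lambda_0\in\partial\Omega$ lie outside $\operatorname{spec}b\cup\{0\}$, and suppose $\nabla f(\lambda_0)\ne0$. Then $\rho(z)$ stays bounded away from zero as $z\to\zeta(\lambda_0)$ within $\zeta(\Omega)$.*

The density is thus obtained by solving one monotone scalar equation. Its support has the same components and holes as $\overline\Omega$. The next result relates these components to the population.

**Theorem 3.**

*(a) Let $\mathcal U$ be a smooth Jordan domain with $0\notin\overline{\mathcal U}$, whose boundary avoids $\overline\Omega\cup\operatorname{spec}b$. Then $\mu(\zeta(\mathcal U))=\varphi(\Pi)$, where $\Pi$ is the Riesz projection of $b$ for $\mathcal U$.*

*(b) Suppose also that $\|P(B_N,B_N^*)\|\to\|P(b,b^*)\|$ for every polynomial $P$. For each $\varepsilon>0$, with probability tending to one, all eigenvalues of $F$ lie within $\varepsilon$ of $\zeta(\overline\Omega\cup\operatorname{spec}b)\cup\{0\}$.*

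## 4. The cross-correlation ensemble and comparison with known results

For the ensemble (2), the invariants $s=\operatorname{Tr}b$, $p=\det b$ and $h=\operatorname{Tr}b^\top b$ are
$$s=\frac{c(1+\omega)}2,\qquad p=-\frac{\omega(1-c^2)}4,\qquad h=\frac{1+\omega^2+2\omega c^2}4.$$
We also put
$$a_\pm=\frac{(1-c^2)(1\pm\omega)^2}4,\qquad E(t)=\frac{(1+pt)^2}{1-c^2}+\frac{(1+\omega)^2}4\,t.$$

**Theorem 4.** *Consider (2) with $q>0$, $|c|<1$ and $0<|\omega|<1$.*

*(a) The limit law is $(1-2/q)_+\delta_0+\rho(z)\,d^2z$. We have*
$$\Omega=\big\{\lambda:\ q|\lambda^2-s\lambda+p|^2<h|\lambda|^2-2sp\operatorname{Re}\lambda+2p^2\big\}, \tag{8}$$
*and the boundary of $\zeta(\Omega)$ is the image of $\partial\Omega$ under*
$$\zeta(\lambda)=\lambda+\frac{\lambda(s\lambda-2p)}{q(\lambda^2-s\lambda+p)}.$$
*With probability tending to one, any fixed neighbourhood of $\operatorname{supp}\rho\cup\{0\}$ contains all the eigenvalues.*

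*(b) A point $z=x+iy$ lies in $\zeta(\Omega)$ if and only if the system*
$$\Big(\frac{x^2}{a_+}+\frac{y^2}{a_-}\Big)u^2+\frac uq=E(t),\qquad u\Big(1-\frac{c\,\omega\,xt}{1+\omega}\Big)=tE'(t) \tag{9}$$
*has a real solution $(t,u)$ with $t>|g|^2$, where*
$$g=\frac{ux-s(1+pt)}{a_+}-i\,\frac{uy}{a_-}.$$
*Such a solution is unique, and $\rho=\pi^{-1}\partial_{\bar z}g$.*

*(c) The density $\rho$ is bounded if and only if $q\ne2$.*

*(d) Let $c=0$. Put*
$$q_*=\frac{(1+\omega^2)^2}{4|\omega|(1-|\omega|)^2}\ \text{ if }|\omega|<2-\sqrt3,\qquad q_*=2\ \text{ otherwise}.$$
*Up to homeomorphism, $\operatorname{supp}\rho$ is a closed disc for $q<2$, a closed annulus for $2<q<q_*$, and two disjoint closed discs for $q>q_*$.*

Eliminating $u$ from (9) leaves an equation of degree at most four in $t$.

Two known laws provide checks. The proof of (b) also applies at $\omega=0$, where it gives
$$\rho(z)=\frac4{\pi(1-c^2)\sqrt{(1-c^2)^2(q^{-1}-1)^2+16|z|^2}}.$$
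The boundary is then the ellipse with centre $c(1+q^{-1})/2$ and semi-axes $(1\pm c^2)/(2\sqrt q)$. This is the law of Akemann, Byun and Kang [12], rescaled by $1/2$.

For lagged white noise, $b$ is a Haar unitary and $f(\lambda)=\gamma/\big|1-|\lambda|^2\big|$. Formula (5) gives outer radius $\sqrt{1+\gamma}$ and, for $\gamma<1$, inner radius $(1-\gamma)^{3/2}$. After rescaling, these agree with [13].

At $d=5$, $q=1$ and $\omega=0.3$, the authors of [6] observed an almost real spectrum and a divergence at the origin. Theorem 4 shows that without dilution the density at these parameters is bounded and the real axis carries no mass. The spectrum is nevertheless thin: for $c=0$ its boundary crosses the axes at about $\pm0.93$ and $\pm0.14i$.

## 5. Conclusions

For Gaussian data and a bounded population matrix, any genuine non-Hermiticity of the limit $b$ spreads the nonzero spectrum over a two-dimensional region. The function $f$ determines the topology of this region, and (5) and (7) give its shape and the density on it.

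Some density assumption on $Z$ is necessary. At fixed connectivity, isolated edges produce a positive fraction of nonzero real eigenvalues, so the absolute continuity in Theorem 1 fails. We have not determined whether the diluted law is absolutely continuous off the real axis, and we have not treated non-Gaussian entries.

---

# Appendices

The appendices contain:

1. the quaternionic equation and its basic estimates;
2. the min–max formula and absolute continuity;
3. the parametrization of the law;
4. the convergence and separation of the eigenvalues;
5. the computations for the cross-correlation ensemble.

## S1. The quaternionic equation

This appendix does not use (H3).

We start from the standard moment formula for compound Wishart matrices [22]. For $\epsilon_j\in\{1,*\}$, in probability,
$$\frac1N\operatorname{Tr}(F^{\epsilon_1}\cdots F^{\epsilon_k})\longrightarrow\sum_{\pi\in NC(k)}\ \prod_{V\in\pi}\varphi\Big(\prod_{j\in V}b^{\epsilon_j}\Big), \tag{S1}$$
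where the sum runs over noncrossing partitions. The norm $\|F\|$ is bounded with probability tending to one and has bounded moments. Hence the right side gives the mixed moments of a bounded operator $\mathsf F$ in a tracial state $\tau$.

Let $\nu_z$ be the law of $|z-\mathsf F|$. It is the limit of the singular value distribution of $z-F$. Put
$$\Phi_\eta(z)=\tau\log(|z-\mathsf F|^2+\eta^2).$$
These functions are smooth and subharmonic in $z$. As $\eta\downarrow0$ they decrease to $\Phi(z)=\int\log|z-z'|^2d\mu(z')$, where $\mu$ is the Brown measure of $\mathsf F$ [23]. Appendices S2 and S3 study this measure, and Appendix S4 shows that the eigenvalues converge to it.

For $\lambda\in\mathbb C$ and $w\in\mathbb R$, write
$$[\lambda,w]=\begin{pmatrix}\lambda&iw\\iw&\bar\lambda\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}b&0\\0&b^*\end{pmatrix}.$$
The matrix $[\lambda,w]$ is $(|\lambda|^2+w^2)^{1/2}$ times a unitary. Traces are applied entrywise to $2\times2$ matrices.

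Let $\Lambda=[\lambda,w]$ with $w>0$. With $a=\lambda-b$ and $\tilde R=(aa^*+w^2)^{-1}$,
$$(\Lambda-\mathcal B)^{-1}=\begin{pmatrix}Ra^*&-iwR\\-iw\tilde R&\tilde Ra\end{pmatrix}.$$

We also allow $w=0$ when $\lambda\notin\Omega\cup\{0\}$. In that case $\ker(\lambda-b)=0$, because its projection $\Pi$ satisfies $f(\lambda,w)\ge|\lambda|^2\varphi(\Pi)/w^2$ for all $w>0$. So $\lambda-b$ is invertible in the $*$-algebra of affiliated operators. Monotone convergence gives $\|b(\lambda-b)^{-1}\|_2^2=f(\lambda)\le1$, and we set $f(\lambda,0)=f(\lambda)$.

Define
$$\mathcal T=\mathcal B(\Lambda-\mathcal B)^{-1},\qquad \mathcal S=(\Lambda-\mathcal B)^{-1}\mathcal B,\qquad \Theta(\Lambda)=(1+\varphi(\mathcal T))\Lambda=\Lambda+\varphi(\mathcal B+\mathcal T\mathcal B).$$
Expanding $b=\lambda-a$ and using $aR=\tilde Ra$ and $\varphi(R)=\varphi(\tilde R)$, we find $\varphi(b^*\tilde Rb)=\varphi(bRb^*)$. Therefore, with $f=f(\lambda,w)$,
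$$\varphi(\mathcal T\mathcal T^*)=\varphi(\mathcal S^*\mathcal S)=f\,I_2. \tag{S2}$$
For $w>0$, multiplying out gives
$$\Theta(\Lambda)=\big[\lambda(1-f)+(|\lambda|^2+w^2)\varphi(bR),\ \ w(1-f)\big]. \tag{S3}$$
The resolvent identity gives, with primes referring to $\Lambda'$,
$$\Theta(\Lambda)-\Theta(\Lambda')=\Lambda-\Lambda'-\varphi\big(\mathcal T(\Lambda-\Lambda')\mathcal S'\big). \tag{S4}$$
By (S2) and Cauchy–Schwarz, the last term has norm at most $\sqrt{ff'}\,\|\Lambda-\Lambda'\|$.

The function $w(\lambda)$ is continuous. Indeed, for $w>0$ the conditions $w(\lambda)<w$ and $w(\lambda)>w$ are equivalent to $f(\lambda,w)<1$ and $f(\lambda,w)>1$, and both are open.

Consider the closed set $\mathcal D=\{[\lambda,w]:w\ge w(\lambda)\}$, on which $f\le1$. If $0\in\mathcal D$, put $\Theta(0)=0$. By (S2) and (S4), $\Theta$ is continuous on $\mathcal D$ and satisfies
$$\|\Theta(\Lambda)\|\le(1+\sqrt\gamma)\|\Lambda\|,\qquad \|\Theta(\Lambda)-\Lambda\|\le(\gamma+\sqrt\gamma)\|b\|. \tag{S5}$$

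**Lemma 1.** *For $\eta>0$, the equation $\Theta(\Lambda)=[z,\eta]$ has exactly one solution with $w>0$. It is $\Lambda=[\bar g/t,\ v/t]$, where*
$$g=\partial_z\Phi_\eta,\qquad v=\tfrac12\partial_\eta\Phi_\eta,\qquad t=|g|^2+v^2.$$
*Moreover,*
$$\sqrt t\le(1+\sqrt\gamma)/|z|. \tag{S6}$$

*Proof.* The matrix $\mathcal G=\tau\big(([z,\eta]-\operatorname{diag}(\mathsf F,\mathsf F^*))^{-1}\big)$ equals $[g,-v]$, and $v>0$. For large $\eta$, expand it in a Neumann series. Sorting the partitions in (S1) by the block that contains the first index gives
$$[z,\eta]\,\mathcal G=1+\sum_{k\ge1}\varphi\big((\mathcal B\mathcal G)^k\big).$$
This says that $\Theta(\mathcal G^{-1})=[z,\eta]$. Both sides are real-analytic in $\eta>0$, so the identity holds for every $\eta>0$.

By (S3), every solution with $w>0$ has $f=1-\eta/w<1$. Uniqueness follows from (S4), and (S6) follows from (S5). ∎

## S2. The min–max formula and absolute continuity

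For $|g|^2<t$, put
$$Q=1-gb-\bar gb^*+t\,b^*b,$$
$$\Psi_\eta(g,t)=2\operatorname{Re}(zg)+2\eta\sqrt{t-|g|^2}+\varphi\log Q-\log t-2.$$
In the variables $\lambda=\bar g/t$ and $w=\sqrt{t-|g|^2}/t$ we have $Q=tR^{-1}$. Hence
$$t\,\partial_t\Psi_\eta=\frac\eta w+f-1,\qquad \partial_g\Psi_\eta=z-\frac{\eta\lambda}w-\frac{\varphi(bR)}t. \tag{S7}$$
By (S3), the critical points of $\Psi_\eta$ are exactly the solutions of $\Theta(\Lambda)=[z,\eta]$ with $w>0$. For $\eta>0$ there is just one, by Lemma 1.

**The critical value.** Its derivative in $\eta$ is $2v=\partial_\eta\Phi_\eta$. As $\eta\to\infty$ we have $\eta v\to1$ and $g=O(\eta^{-2})$. So both the critical value and $\Phi_\eta(z)$ are $\log\eta^2+o(1)$, and they coincide.

**Strong concavity.** For $|\xi|=1$, the second derivative of $\varphi\log Q$ along the line $g+\mathbb R\xi$ is
$$-\big\|Q^{-1/2}(\xi b+\bar\xi b^*)Q^{-1/2}\big\|_2^2\le-\frac{\|\xi b+\bar\xi b^*\|_2^2}{\|Q\|^2}\le-\frac2{L(t)},\qquad L(t)=\frac{(1+\sqrt t\,\|b\|)^4}\Delta. \tag{S8}$$
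The other terms of $\Psi_\eta$ are concave in $g$.

**Proof of (3).** Fix $\eta>0$. Extend $\Psi_\eta(\cdot,t)$ to the closed disc $|g|^2\le t$ as an upper semicontinuous concave function. Its maximum is interior. Indeed, moving from a boundary point towards $0$ by $\varepsilon$ gains order $\sqrt\varepsilon$ in the square-root term and, by concavity, loses at most $O(\varepsilon)$ in the others.

By (S8) and the implicit function theorem, $H(t)=\max_g\Psi_\eta(g,t)$ is smooth. Each critical point of $H$ gives a critical point of $\Psi_\eta$. Also,
$$H(t)\ge\Psi_\eta(0,t)\ge2\eta\sqrt t-\log t-2,$$
so $H$ attains its minimum. Thus
$$\Phi_\eta(z)=\min_t\max_g\Psi_\eta(g,t). \tag{S9}$$
Since $0\le\Psi_\eta-\Psi_0\le2\eta\sqrt t$, taking the infimum over $\eta$ proves (3).

**Proof of (4).** Let $(g,t)$ be the critical point at $z$. Use the same $t$ as a trial value in (S9) at $z+\varepsilon$. By (S8),
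$$\begin{aligned}\Phi_\eta(z+\varepsilon)&\le\sup_{g'}\Big\{\Phi_\eta(z)-\frac{|g'-g|^2}{L(t)}+2\operatorname{Re}(\varepsilon g')\Big\}\\&\le\Phi_\eta(z)+2\operatorname{Re}(\varepsilon g)+L(t)|\varepsilon|^2.\end{aligned} \tag{S10}$$
Hence $0\le\partial_z\partial_{\bar z}\Phi_\eta\le L(t)$. Insert (S6) and let $\eta\to0$. This shows that $\mu$ has a density on $\mathbb C\setminus\{0\}$ that obeys (4).

The real Hessian of $\Phi_\eta$ is at most $2L(t)$ and has nonnegative trace, so it is also at least $-2L(t)$. Consequently $\partial_z\Phi$ is locally Lipschitz on $\mathbb C\setminus\{0\}$.

**The atom.** Put $\ell(t)=\varphi\log(1+t\,b^*b)-\log t$. Then $\ell\ge0$ on $(0,1]$, and $\ell(t)=(r-1+o(1))\log t$ as $t\to\infty$.

Choose $t=|z|^{-2}$ in (3) and use $Q\le2(1+t\,b^*b)$. This gives
$$\Phi(z)\le\ell(|z|^{-2})+\gamma\log2.$$
In the other direction, choosing $g=0$ at the minimizing $t$ in (S9) gives $\Phi_\eta(z)\ge\ell(t)-2$. With (S6), it follows that
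$$\Phi(z)\ge\big((1-r)_++o(1)\big)\log|z|^2\qquad(z\to0).$$
The mean of $\Phi$ over $|z|=\varepsilon$, divided by $\log\varepsilon^2$, tends to $\mu(\{0\})$. Hence $\mu(\{0\})=(1-r)_+$.

If $r>1$, then $\ell(t)\to\infty$. The inequality $\ell(t)\le\Phi_\eta(z)+2$ then bounds $t$ uniformly for $|z|,\eta\le1$, and (S10) shows that $\rho$ is bounded. This proves Theorem 1 apart from the convergence statement.

## S3. Proof of Theorem 2

**The homeomorphism.** By (5) and (S3),
$$\Theta([\lambda,w(\lambda)])=[\zeta(\lambda),0].$$
So $\zeta$ is continuous, and $\zeta(\lambda)-\lambda$ is bounded by (S5).

Suppose that $\zeta(\lambda)=\zeta(\lambda')$ for distinct nonzero $\lambda,\lambda'$. Let $\Lambda=[\lambda,w(\lambda)]$ and $\Lambda'=[\lambda',w(\lambda')]$. The matrix $U=(\Lambda-\Lambda')/\|\Lambda-\Lambda'\|$ is unitary, and (S4) gives
$$\varphi(U^*\mathcal TU\,\mathcal S')=I_2.$$
With respect to the trace $\operatorname{Tr}\otimes\varphi$, both $U^*\mathcal TU$ and $\mathcal S'$ have squared $L^2$ norm at most $2$. Equality therefore holds in Cauchy–Schwarz, and $U^*\mathcal TU=\mathcal S'^*$.

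Now $1+\mathcal T=(1-\mathcal B\Lambda^{-1})^{-1}$ and $1+\mathcal S'=(1-\Lambda'^{-1}\mathcal B)^{-1}$. Inverting, we obtain
$$\mathcal B\,(\Lambda^{-1}U\Lambda'^*)=U\mathcal B^*.$$
The $(1,1)$ entry says that $U_{11}b^*$ is a multiple of $b$. Since $\lambda\ne\lambda'$, we have $U_{11}\ne0$, which contradicts (H3).

Thus $\zeta$ is injective on $\mathbb C\setminus\{0\}$, and it is open there by invariance of domain. If $\zeta(0)=\zeta(\lambda')$ with $\lambda'\ne0$, then nonzero points near $0$ would share their images with points near $\lambda'$. So $\zeta$ is injective on all of $\mathbb C$. Being also proper, it is a homeomorphism onto $\mathbb C$.

**The Cauchy transform.** Fix $z\ne0$. By (S5), the solutions in Lemma 1 stay bounded, and bounded away from $0$, as $\eta\to0$. Every limit point $[\lambda,w]$ lies in $\mathcal D$ and is mapped by $\Theta$ to $[z,0]$. Then (S3) forces $w=w(\lambda)$, and so $\lambda=\zeta^{-1}(z)$. This proves (6). Since $g=\partial_z\Phi$ is locally Lipschitz off the origin, $\pi\rho=\partial_{\bar z}g$ almost everywhere.

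**The density outside $\zeta(\Omega)$.** For $\lambda\notin\Omega\cup\{0\}$, write $S_\lambda=b(\lambda-b)^{-1}$, so that $\|S_\lambda\|_2\le1$. For two such points,
$$\lambda S_\lambda-\lambda'S_{\lambda'}=-(\lambda-\lambda')S_\lambda S_{\lambda'}.$$
As $\lambda'\to\lambda$, it follows that $S_{\lambda'}\to S_\lambda$ in $L^1$, and hence weakly in $L^2$. Taking traces gives
$$\zeta(\lambda')-\zeta(\lambda)=(\lambda'-\lambda)\big(1-\varphi(S_\lambda^2)+o(1)\big).$$

Let $z\ne0$ be a Lebesgue density point of $\mathbb C\setminus\zeta(\Omega)$ at which $g$ is differentiable. On this set $\lambda=1/g$, by (6). The last display shows that $(1-\varphi(S_\lambda^2))\,d(1/g)=dz$ at the point $z$. The differential of $g$ is therefore complex linear. So $\rho=0$ almost everywhere outside $\zeta(\Omega)$.

**The density inside $\zeta(\Omega)$.** On $\Omega$ the function $w(\lambda)$ is real-analytic, since $\partial_wf<0$. Put
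$$e=Q^{-1/2}bQ^{-1/2},\qquad e_0=t\,Q^{-1/2}b^*b\,Q^{-1/2}.$$
The defining equations are $z=\varphi(bQ^{-1})$ and $1=t\,\varphi(b^*bQ^{-1})$. Differentiating them and the conjugate of the first gives
$$\begin{pmatrix}d\bar z\\dz\\0\end{pmatrix}=\Gamma\begin{pmatrix}dg\\d\bar g\\-dt/t\end{pmatrix}. \tag{S11}$$
Here $\Gamma$ is the $L^2(\varphi)$ Gram matrix of $(e,e^*,e_0)$ minus $\operatorname{diag}(0,0,1)$. This is the matrix in (7).

Let $\alpha=\|e\|_2^2$ and $\beta=\varphi(e^2)$. By (H3), $|\beta|<\alpha$. Let $d_1$ and $d_2$ be the $L^2$ distances from $e_0$ to $\mathbb Ce$ and to $\mathbb Ce+\mathbb Ce^*$. Since $e_0$ is self-adjoint, $d_1$ is also its distance to $\mathbb Ce^*$. We have
$$e_0-ge=\big(R^{1/2}(b-\lambda)^*\big)\big(bR^{1/2}\big). \tag{S12}$$
The first factor has operator norm less than one, because $w>0$. The second has $L^2$ norm one. Hence $d_2\le d_1<1$. Taking Schur complements,
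$$\det\Gamma=(\alpha^2-|\beta|^2)(d_2^2-1)\ne0,\qquad (\Gamma^{-1})_{11}=\frac\alpha{\alpha^2-|\beta|^2}\cdot\frac{1-d_1^2}{1-d_2^2}\ge\frac{1-d_1^2}\alpha>0. \tag{S13}$$
By (S11), $dz=0$ forces $dg=dt=0$ and thus $d\lambda=0$. So $\zeta$ is a real-analytic diffeomorphism on $\Omega$, and $\partial_{\bar z}g=(\Gamma^{-1})_{11}$. This completes (a) and (b).

**The edge.** At a point $\lambda_0$ as in (c), the operators $e$ and $e_0$ extend continuously. There $\|e_0-ge\|_2\le1$ and $R(b-\lambda_0)^*=(b-\lambda_0)^{-1}$. So (S12) gives
$$\varphi\big(e^*(e_0-ge)\big)=|\lambda_0|^2\,\varphi\big(b^*b\,(b-\lambda_0)^{-1}R\big)=|\lambda_0|^2\,\partial_\lambda f(\lambda_0)\ne0.$$
Thus $d_1<1$ at $\lambda_0$ as well, and (S13) proves (c). ∎

## S4. Convergence and separation of the eigenvalues

We first record a pivoting lemma. The letters $c_0$ and $C$ denote positive constants.

**Lemma 2.** *Let $G$ be an invertible complex $N\times N$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_N$, and let $1\le m<N/2$. There are $k\in\{m-1,m\}$ and a real $N\times m$ matrix $O$ with orthonormal columns such that*
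$$|\det O^\top GO|\ge20^{-m}\,\sigma_1\cdots\sigma_k\,\min\{1,\sigma_{\min}(G+G^\top)\}.$$

*Proof.* If some real unit vector $x$ has $|x^\top Gx|\ge\sigma_1/20$, take it as the first column.

Otherwise, by polarization, the symmetric part of $G$ is at most $\sigma_1/20$ in modulus on every pair of real unit vectors. Some such pair has $|x^\top Gy|\ge\sigma_1/2$. So the antisymmetric part is at least $9\sigma_1/20$ in modulus on some real orthonormal pair. The corresponding $2\times2$ determinant has modulus at least $(81-2)\sigma_1^2/400$. Take this pair as the first two columns.

Given the $j$ columns $O$ chosen so far, repeat the step with the Schur complement
$$G'=G-GO(O^\top GO)^{-1}O^\top G.$$
It acts on the orthogonal complement of these columns, and the determinants multiply. Also $\|G'\|\ge\sigma_{j+1}$, since $G-G'$ has rank $j$. Stop when the number of columns is $k\in\{m-1,m\}$.

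If $k=m-1$, note that $G'+G'^\top$ differs from $G+G^\top$ by a matrix of rank less than $N$. So some real unit vector orthogonal to $O$ has $|x^\top G'x|\ge\sigma_{\min}(G+G^\top)/4$. Take it as the last column. ∎

### Convergence in Theorem 1

By the standard criterion for logarithmic potentials [24, Theorem 2.8.3], it suffices to show that for each non-real $z$,
$$D_N:=N^{-1}\log|\det(z-F)|^2\to\Phi(z)\quad\text{in probability}.$$
Fix a small $\delta>0$ and put $m=\lfloor\delta N\rfloor$. The constants below do not depend on $N$ or $\delta$.

*Step 1: splitting off $m$ columns.* By (H3), $b+b^*\ne0$. So the Hermitian part of $B$ has at least $c_0N$ eigenvalues of one sign and of modulus at least $c_0$. By the invariance of $Z$, we may take $m$ of the corresponding eigenvectors as the first coordinate vectors. The leading $m\times m$ block of $B$ then satisfies $\|B_{11}^{-1}\|\le1/c_0$.

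Split $Z=(Z_1,Z_2)$ accordingly, and put
$$B'=B_{22}-B_{21}B_{11}^{-1}B_{12},\qquad M=z-Z_2B'Z_2^*/N,\qquad G=M^{-1}.$$
Then $\|B'\|\le C$. The matrix $M$ is almost surely invertible, because its determinant is a nonzero polynomial. For suitable matrices $A_1,A_2$ depending only on $Z_2$,
$$z-F=M-N^{-1}(Z_1+A_1)B_{11}(Z_1+A_2)^*.$$
Hence
$$P:=\det(z-F)=\det M\,\det B_{11}\,\det\big(B_{11}^{-1}-N^{-1}(Z_1+A_2)^*G(Z_1+A_1)\big).$$
This polynomial has degree at most two in each column of $Z_1$.

*Step 2: anticoncentration.* The Carbery–Wright inequality [25] implies the following. If $Y\ge0$ is a nonzero polynomial of degree at most four in a Gaussian vector of any dimension, then $\mathbb P(Y\le\varepsilon\,\mathbb EY)\le C\varepsilon^{1/4}$. In particular, $\mathbb E\log Y\ge\log\mathbb EY-C$.

Apply this in the $j$th column to the conditional expectation of $|P|^2$ given $Z_2$ and the first $j$ columns of $Z_1$. Summing over $j$ gives
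$$\mathbb E_1\log|P|^2\ge\log\mathbb E_1|P|^2-Cm, \tag{S14}$$
where $\mathbb E_1$ averages over $Z_1$.

*Step 3: the second moment.* We bound $\mathbb E_1|P|^2$ below by the contribution of the Hermite polynomials of degree $2m$. This contribution is $N^{-2m}|\det M\det B_{11}|^2J$, where
$$J=\mathbb E|\det(W^\top GW)|^2\ \ \text{(real case)},\qquad J=\mathbb E|\det(W'^*GW)|^2\ \ \text{(complex case)}.$$
Here $W,W'$ are independent $N\times m$ standard complex Gaussian matrices. The formula holds because monic Hermite polynomials have the same norms and orthogonality relations as the corresponding monomials in complex Gaussians.

In the complex case, Cauchy–Binet gives $J\ge(m!\,\sigma_1\cdots\sigma_m)^2$, where the $\sigma_j$ are the singular values of $G$.

In the real case, take $O$ from Lemma 2 and condition on $O^\top W$. The mean value property and Jensen's inequality give
$$J\ge|\det O^\top GO|^2\ \mathbb E|\det O^\top W|^4\ge(m!)^2\,|\det O^\top GO|^2.$$
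Moreover $G+G^\top=G(M+M^\top)G^\top$, and $M+M^\top$ is $2z$ minus a real symmetric matrix. So $\sigma_{\min}(G+G^\top)\ge2|\operatorname{Im}z|/\|M\|^2$.

Now use (S14), $|\det B_{11}|\ge c_0^m$ and $m!\ge(m/e)^m$. In both cases, on the event $\|M\|\le C$ and for large $N$,
$$\mathbb E_1D_N\ge\frac1N\sum_{j\le N-k}\log\sigma_j(M)^2-C\delta\log\frac1\delta,\qquad k\in\{m-1,m\}. \tag{S15}$$
The smallest singular values of $M$ no longer appear.

*Step 4: the limit.* Pass to a subsequence along which $B'$ satisfies (H2), and let $\Phi'_\eta$ and $\Phi'$ be the corresponding potentials. By (S6), $\partial_\eta\Phi'_\eta(z)\le C$. Therefore $\Phi'(z)\ge\Phi'_\delta(z)-C\delta$, and the limiting singular value law of $M$ has no atom at zero. The sum in (S15) thus converges in probability to a number that is at least $\Phi'(z)-C\delta$.

Since $M-(z-F)$ has rank at most $m$, interlacing gives $|\Phi'_\delta(z)-\Phi_\delta(z)|\le C\delta\log(1/\delta)$. So, with probability tending to one,
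$$\mathbb E_1D_N\ge\Phi_\delta(z)-C\delta\log(1/\delta).$$
Every subsequence has a further subsequence of this kind, so the bound holds along the full sequence.

Finally,
$$D_N\le D_{N,\delta}:=N^{-1}\log\det(|z-F|^2+\delta^2),$$
and $D_{N,\delta}\to\Phi_\delta(z)$ in $L^1$. Markov's inequality gives
$$\limsup_N\mathbb P(D_{N,\delta}-D_N>\varepsilon)\le C\varepsilon^{-1}\delta\log(1/\delta).$$
Letting $\delta\to0$ completes the proof of Theorem 1. ∎

### Proof of Theorem 3

(a) An atom occurs only when $r<1$, and then $\zeta(0)=0$. So the curve $\zeta(\partial\mathcal U)$ avoids $\operatorname{supp}\mu$. Near $\partial\mathcal U$ the map $\zeta$ is holomorphic and $g(\zeta(\lambda))=1/\lambda$. Integration by parts gives
$$\mu(\zeta(\mathcal U))=\frac1{2\pi i}\oint_{\partial\mathcal U}\frac{\zeta(\lambda)}{\lambda^2}\,d\lambda=\frac1{2\pi i}\oint_{\partial\mathcal U}\Big(\frac{1-\gamma}\lambda+\varphi\big((\lambda-b)^{-1}\big)\Big)d\lambda=\varphi(\Pi).$$

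(b) Let $z=\zeta(\lambda)\ne0$ with $\lambda\notin\overline\Omega\cup\operatorname{spec}b$. Then $\lambda\ne0$. Near $\lambda$ we have $f\le1$ and $\partial_\lambda\partial_{\bar\lambda}f=\|b(\lambda-b)^{-2}\|_2^2>0$. Hence $f(\lambda)<1$.

Near $[\lambda,0]$ the map $\Theta$ is real-analytic and commutes with $w\mapsto-w$. Its differential is invertible by (S4). By Lemma 1 and the inverse function theorem,
$$\frac v\eta=\int\frac{d\nu_z(x)}{x^2+\eta^2}$$
extends to an analytic function of $\eta^2$ near zero. Its Taylor coefficients are $\pm\int x^{-2j-2}\,d\nu_z$. They grow at most geometrically, so $0\notin\operatorname{supp}\nu_z$.

Up to zero blocks, $F$ is unitarily equivalent to $W^{1/2}OBO^*W^{1/2}$. Here $W$ is the diagonal matrix of eigenvalues of $Z^*Z/N$, and $O$ is an independent Haar orthogonal or unitary matrix. The sequence $W$ converges strongly, meaning that both traces and norms of polynomials converge [3].

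By Collins and Male [26], two strongly convergent families converge jointly strongly after one of them is conjugated by an independent Haar matrix. So the singular values of $z-F$ lie in any fixed neighbourhood of $\operatorname{supp}\nu_z\cup\{|z|\}$, with probability tending to one. The least singular value is $1$-Lipschitz in $z$, and $\|F\|$ is bounded with probability tending to one. A finite covering argument finishes the proof. ∎

## S5. Proof of Theorem 4

**(a)** The matrix $b$ is invertible, so $r=2/q$. By Cayley–Hamilton,
$$b(\lambda-b)^{-1}=\frac{\lambda b-p}{\lambda^2-s\lambda+p}.$$
Its squared $L^2$ norm gives (8), and its trace gives the formula for $\zeta$. Since $b$ is not scalar, both of its eigenvalues lie in $\Omega$. Theorem 3(b) applies because $B=I_T\otimes b$.

**(b)** Write $g=g_1+ig_2$ and $v^2=t-|g|^2$. Then $Q=|1-gb|^2+v^2b^\top b$, so
$$\det Q=|1-sg+pg^2|^2+v^2\big(h-2spg_1+2p^2|g|^2\big)+p^2v^4.$$
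Substituting for $v^2$ and completing the square gives
$$\det Q=E(t)-a_+\Big(g_1+\frac{s(1+pt)}{a_+}\Big)^2-a_-g_2^2. \tag{S16}$$

By (S7), $z\in\zeta(\Omega)$ exactly when
$$\Psi_0=2xg_1-2yg_2+q^{-1}\log\det Q-\log t-2$$
has a critical point with $t>|g|^2$. Such a point is unique because $\zeta$ is injective.

Put $u=q\det Q$. Stationarity in $g_1$ and $g_2$ gives the stated expression for $g$. Substituting it into (S16) gives the first equation of (9). Stationarity in $t$ reads $t\,\partial_t\det Q=u$. This is the second equation, since $2sp/a_+=-c\omega/(1+\omega)$.

Conversely, a solution of (9) with $t>|g|^2$ satisfies $u=q\det Q$ by (S16), and it is therefore a critical point.

**(c)** For $q<2$ we have $r>1$, and Theorem 1 applies. For $q>2$, formula (8) shows that $0\notin\overline\Omega$. Then $\zeta(0)=0$, so $\rho$ vanishes near the origin, and (4) bounds it elsewhere.

Let $q=2$. There is no atom, and $f(i\varepsilon)=1+O(\varepsilon^2)$ for real $\varepsilon$. Near the origin, $f(\lambda,w)$ is a smooth function of $(\lambda,w^2)$ with strictly negative derivative in $w^2$. Hence $w(i\varepsilon)=O(|\varepsilon|)$, and (6) gives $|g(\zeta(i\varepsilon))|\ge c_0/|\varepsilon|$. A bounded density with compact support has a bounded Cauchy transform, so $\rho$ is unbounded.

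**(d)** Put $\lambda^2=-p\,\varrho\,e^{i\vartheta}$ with $\varrho\ge0$, and let $k=h/|p|=(1+\omega^2)/|\omega|$. For $c=0$, condition (8) becomes
$$\varrho^2-\Big(2\cos\vartheta+\frac kq\Big)\varrho+1-\frac2q<0.$$

If $q<2$, the solutions form an interval $[0,\varrho_+(\vartheta))$ with $\varrho_+$ positive and continuous. So $\overline\Omega$ is a closed disc.

If $q>2$, the solutions form an interval bounded away from zero. It is nonempty exactly when
$$2\cos\vartheta+\frac kq>2\sqrt{1-\frac2q}.$$
This always holds at $\vartheta=0$. It holds at every angle exactly when
$$2q+2\sqrt{q(q-2)}<k, \tag{S17}$$
and then $\overline\Omega$ is an annulus. If (S17) is strictly reversed, the closure of the set of admissible angles is a proper arc. Taking the two square roots then gives two disjoint closed discs.

The left side of (S17) increases from the value $4$ at $q=2$. So (S17) has solutions exactly when $k>4$, that is, when $|\omega|<2-\sqrt3$. In that case equality holds at $q=k^2/(4(k-2))=q_*$. Since $\operatorname{supp}\rho=\zeta(\overline\Omega)$ and $\zeta$ is a homeomorphism, the proof is complete. ∎
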